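# HOW MANY INNER PRODUCTS MATTER? NEAR-OPTIMAL ITERATION FROM POLYLOGARITHMIC TASK INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CG and MINRES adapt to the spectrum of a positive-definite system by computing two inner products per step. A schedule fixed in advance computes none and cannot adapt. We determine how many inner products adaptation requires. The benchmark is Greenbaum's: the best degree-$K$ residual polynomial on intervals of radius $\eta$ around the eigenvalues. For every $\gamma\in(0,1]$ we attain it on every spectrum, up to an additive $\eta$, with $(1+\gamma)K$ matrix–vector products and $O(\gamma^{-1}\log(1/\eta)\log^2K)$ inner products, gathered in $O(\log K)$ rounds. The method repeatedly squares its residual polynomial and refits only the smallest roots. A lower bound for deterministic Krylov methods shows that the number of inner products is optimal up to a constant factor. A variant with $O(K)$ products works with $O(\log(1/\eta))$-bit vector arithmetic. We also show that a near-optimal shared schedule can be learned from a number of tasks polylogarithmic in its depth.

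## 1 INTRODUCTION

A polynomial iteration spends two resources. Matrix–vector products execute its residual polynomial, or *program*, and inner products tell it which program to execute. On a parallel machine, every round of inner products is a global synchronization.

The classical methods sit at two extremes. Chebyshev iteration observes nothing and converges at the worst-case rate (Golub and Varga, 1961). CG and MINRES spend about $2K$ inner products in $K$ steps and exploit every gap and cluster of the spectrum (Hestenes and Stiefel, 1952; Paige and Saunders, 1975). Anonymous (2026) asked which spectral information changes the optimal program. That paper proves that, given the moments through degree $2T$, the exact depth-$K$ optimum still moves in $\min\{K,2(K-T)\}$ independent directions. This suggests that the information a solver needs grows linearly with its depth. We show that it grows polylogarithmically once slightly more depth is allowed and eigenvalues are resolved only to a small width $\eta$.

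Can a solver simply reuse what it has already computed? On the interval $[10^{-8},1]$, the Chebyshev program of depth $n$ has maximum modulus

$$1/\cosh(n\alpha),\qquad \alpha\approx2\times10^{-4}.\tag{1}$$

It reaches $10^{-3}$ after about $3.8\times10^4$ steps. Repeating the depth-100 program needs about $3.5\times10^6$ steps. Squaring a Chebyshev program loses at most a factor of two against the optimum of doubled depth, but every later squaring also squares the earlier losses. We prove that, on every spectrum, refitting a few of the smallest roots after each squaring stops this compounding.

**Contributions.** Put $L=\log(1/\eta)$. A repeat-and-refit procedure competes with every stable depth-$K$ program using $(1+\gamma)K$ products and $O(\gamma^{-1}L\log^2K)$ inner products (Theorem 1 and Corollary 1). For deterministic Krylov methods this count is sharp in all three parameters (Theorem 2). Together, the two theorems say that $N$ products and $M$ inner products are worth a fully informed program of depth

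$$N\exp\!\big(-\Theta(L\log^2N/M)\big),\tag{2}$$

whenever $\eta\le N^{-10}$ and $CL\log N\le M\le N^{1/10}$. Polylogarithmically many inner products also suffice with $O(L)$-bit vector operations (Theorem 3). The same structure gives a sample bound, polylogarithmic in the depth, for learning a shared schedule (Corollary 2).

**Scope.** These are complexity results. Their absolute constants are large and unoptimized, and we report no experiments.

**Related work.** Greenbaum (1989) bounded finite-precision CG by the best polynomial on small intervals around the eigenvalues, and Greenbaum and Strakoš (1992) found that this model predicts observed convergence. Musco et al. (2018) showed that $O(L\log\kappa)$ eigenvalues can already force this benchmark to have degree $\Omega(\kappa^{1/5})$, where $\kappa$ is the condition number. Our lower bound uses an estimate in the opposite direction (Lemma B.2).

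The closest earlier guarantee is that of Zhigljavsky et al. (2013), building on Pronzato and Zhigljavsky (2011). Their gradient method uses $O(\log k)$ inner products in $k$ steps and asymptotically attains the worst-case rate of CG, which depends only on $\kappa$. Iterations without inner products exist for a given union of intervals, and the enclosure can be estimated adaptively (Manteuffel, 1978; Saad, 1983; Ballew and Trogdon, 2023). Reusing a residual polynomial (Nachtigal et al., 1992), taking stepsizes from Ritz values (Fletcher, 2012), and combining a polynomial filter with CG (Golub et al., 2007) are established ideas, and our procedure draws on all three. The $s$-step methods group inner products into $K/s$ rounds but still compute order $K$ of them (Chronopoulos and Gear, 1989; D'Ambra et al., 2026). Matrix–vector lower bounds leave inner products free (Dereziński et al., 2026). Liu et al. (2026) learn programs empirically from short spectral probes. We know of no earlier method proved to match Greenbaum's benchmark on every spectrum with $O(K)$ products and $o(K)$ inner products. Our analysis uses the potential-theoretic view of iterations surveyed by Driscoll et al. (1998).

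## 2 PROBLEM SETUP

### 2.1 Programs and Observations

Fix a *resolution* $0<\eta\le10^{-3}$ and put $L=\log(1/\eta)$. A task is a symmetric system $Aw=g$ with spectrum in $[\eta,1]$ and initial residual $r_0=-g\ne0$. Let $\mathcal P_n$ be the complex polynomials of degree at most $n$. Let $\mathcal A_n$ contain the real ones with $p(0)=1$; these are the depth-$n$ programs. The residual-weighted spectral law $\nu$ of a task satisfies

$$\|p\|_\nu^2:=\int|p|^2\,d\nu=\frac{\|p(A)r_0\|^2}{\|r_0\|^2}.\tag{3}$$

As in Anonymous (2026), a law may also describe a population of tasks, and a minimizer of (3) over $\mathcal A_K$ is an *oracle program*. For a single task it is the MINRES polynomial. We write $\Lambda$ for the support of $\nu$ and $\|p\|_S$ for the maximum of $|p|$ on a set $S$.

An inner product of two Krylov vectors reveals one number $\int f\,d\nu$. A *Krylov method with budget $(N,M)$* adaptively chooses $M$ real polynomials $f$, observes these integrals, and returns a program in $\mathcal A_N$. Our lower bound holds in this model. Our upper bounds also pay for every product used to make the observations. Arithmetic is exact outside Section 5, and $c,C$ denote positive absolute constants.

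### 2.2 Resolution and Visibility

A set is *thick* if it is a nonempty finite union of closed intervals in $[\eta,1]$, each of length at least $\eta$. Greenbaum's benchmark is

$$G_K(\Lambda,\eta)=\min_{p\in\mathcal A_K}\|p\|_{\Lambda_\eta},\qquad \Lambda_\eta=\{x\in[\eta,1]:\operatorname{dist}(x,\Lambda)\le\eta\}.\tag{4}$$

More generally, a program $p$ is *stable* for $\Lambda$ if $\|p\|_S\le1/\eta$ on some thick set $S\supseteq\Lambda$. The minimizer in (4) is stable.

A law is *visible* through depth $N$ if

$$\|p\|_\Lambda\le\eta^{-1}\|p\|_\nu\qquad(p\in\mathcal P_N).\tag{5}$$

This holds for discrete laws whose atoms all have mass at least $\eta^2$. For densities bounded below on a thick support, it can be checked with the standard consequence of the Legendre expansion on an interval $I$,

$$\|p\|_I^2\le\frac{(N+1)^2}{|I|}\int_I|p|^2\,dx\qquad(p\in\mathcal P_N).\tag{6}$$

A small random perturbation makes any single task visible.

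## 3 REPEATING AND REFITTING

The procedure maintains a prefix $F_j$ with real roots. It is therefore a sequence of gradient steps, with stepsizes equal to the reciprocals of those roots.

**Procedure 1: repeat and refit.** Choose an integer window $m$, an initial depth $1\le N_0\le2m$, and a number $J$ of doublings. Start from $F_0=1$ and $n_0=N_0$. For $j=0,1,\dots$:

1. Find $u_j\in\mathcal A_{n_j}$ minimizing $e_j=\|F_ju_j\|_\nu$. This is $n_j$ steps of MINRES from the residual $F_j(A)r_0$. If $j=J$ or $e_j\le\eta^2$, return $F_ju_j$.
2. Among the roots of $u_j$ that lie below every root of $F_j$, discard the $m$ smallest, or all of them if there are fewer. Let $\Theta_j$ have the other roots of $u_j$, with $\Theta_j(0)=1$.
3. Set $F_{j+1}=(F_j\Theta_j)^2$, and let $n_{j+1}$ be twice the number of discarded roots.

Thus $n_j\le2m$, and stage $j$ has depth $\deg F_j+n_j=N_j:=2^jN_0$. Step 3 needs no inner products.

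**Theorem 1 (Few inner products suffice).** *There is an absolute constant $C_1$ with the following property. Let $m\ge C_1L$ and $N=2^JN_0\le1/\eta$, and let $\nu$ be visible through depth $N$.*

*(a) Cost. Procedure 1 uses at most $N$ products and $(4m+1)(J+1)$ inner products, in at most $J+1$ rounds.*

*(b) Accuracy. Let $q=F_ju_j$ be its output and let*

$$K\le N\,(1-C_1L/m)^J.\tag{7}$$

*For every stable $p\in\mathcal A_K$ there is $v\in\mathcal A_{n_j}$ with*

$$|F_jv|\le|p|+\eta\quad\text{on }\Lambda.\tag{8}$$

*Consequently $\|q\|_\nu\le\|p\|_\nu+\eta$. In particular, $\|q\|_\nu\le G_K(\Lambda,\eta)+\eta$.*

*(c) Parameters. For $K\ge2$ and $0<\gamma\le1$, inequality (7) can be met with $N\le(1+\gamma)K$, $m=O(\gamma^{-1}L\log K)$, and $J\le\log_2K$.*

**Corollary 1 (Every task).** *Let $A$ have dimension at most $1/\eta$, and let $2\le K\le1/\eta$ and $0<\gamma\le1$. For every $g$, a randomized method returns, with probability at least $1-\eta$, a vector $w$ with*

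$$\|Aw-g\|\le\big(G_K(\operatorname{spec}A,\eta)+\eta\big)\|g\|.$$

*It uses at most $(1+\gamma)K$ products, $O(\gamma^{-1}L\log^2K)$ inner products, and $O(\log K)$ rounds.*

### 3.1 Why the Smallest Roots Suffice

Scale the current program to be bounded by one on the spectrum. It is good when it is large at the origin. We prove the stronger invariant that it is nearly as large as any stable competitor throughout a complex disc around the origin, with an additive loss of $O(L)$ in the logarithm. The disc contains at most $m$ roots, and on the left half of its boundary the logarithm is at least of order $m$.

Squaring doubles the loss. Giving up a fraction $O(L/m)$ of the competitor's depth creates slack on the left half of the boundary, and a damping factor moves that slack to the right half. Interpolation at the roots inside the disc then restores the original loss on a smaller disc. Roots outside the disc never have to move again. Over $\log_2K$ doublings the fractions add up to $O(L\log K/m)$.

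### 3.2 A Shared Prefix

Inequality (8) is pointwise. Hence one prefix serves every task whose spectrum lies in $\Lambda$, whatever its eigenvectors or right-hand side. At most $2m$ final steps depend on the task, and they depend on it through at most $4m+1$ fixed linear statistics.

If $\Lambda$ is itself thick, visibility makes the exact oracle stable. Theorem 1 then competes with exact MINRES. In that case the oracle-relative risk of Anonymous (2026), measured against depth $K$ with offset $\tau>0$, is at most $(1+\eta/\sqrt\tau)^2$.

## 4 VALUE OF AN INNER PRODUCT

Could better-chosen observations be worth more? The next theorem shows that they cannot, even when they are exact and have arbitrary degree.

**Theorem 2 (Sharp observation count).** *There is $c>0$ such that the following holds for all sufficiently large $N$. Let $\eta\le N^{-10}$ and $L\log N\le M\le N^{1/10}$. For every deterministic Krylov method with budget $(N,M)$, there is a visible law $\nu$ with at most $2M+4$ atoms in $[N^{-2},1]$ on which the output $q$ satisfies*

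$$\|q\|_\nu>G_K(\Lambda,\eta)+\eta,\qquad K=\big\lceil N\exp(-cL\log^2N/M)\big\rceil.\tag{9}$$

A method can always be padded with unused observations. The guarantee of Theorem 1 with overhead $1+\gamma$ therefore requires $\Omega(\gamma^{-1}L\log^2K)$ inner products, whenever this quantity is at most $N^{1/10}$ and $\eta\le N^{-10}$. Conversely, taking $m$ of order $M/\log N$ in (7) gives the other half of (2). With only $O(L\log N)$ inner products, the overhead is polynomial in the depth.

The hard law matches all observations of a worst-case law but has few atoms. Few atoms leave gaps at many scales, and each gap shortens the best program.

The same construction shows that a positive resolution is indispensable. For every deterministic method with $M$ inner products, some law with at most $M+2$ atoms holds it to the Chebyshev bound (Lemma B.1). Exact MINRES terminates on that law within $M+2$ steps.

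## 5 FINITE PRECISION

Benchmark (4) describes CG with $O(L)$ bits, so the saving should not depend on exact vectors. Suppose that each product $Av$, update $\alpha v+\beta v'$, and inner product $v^\top v'$ has error at most

$$\varepsilon\|v\|,\qquad \varepsilon(\|\alpha v\|+\|\beta v'\|),\qquad \varepsilon\|v\|\|v'\|,$$

respectively. The scalar computation that turns observations into coefficients does not involve the dimension. We treat it as exact and do not count its cost.

**Theorem 3 (Logarithmic vector precision).** *Let $\operatorname{spec}A\subset[2\eta,1-\eta]$ and $2\le K\le1/\eta$. Suppose that $\|g\|=1$ and that $g$ has a component of norm at least $\eta$ in every eigenspace. If $\varepsilon\le\eta^{C}$, a deterministic method returns $w$ with*

$$\|Aw-g\|\le G_K(\operatorname{spec}A,\eta)+\eta$$

*using $O(K)$ products, $O(L\log^2K)$ inner products, and $O(\log K)$ rounds.*

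In dimension at most $1/\eta$, the error model holds with $O(L)$-bit floating point. As in Corollary 1, a random perturbation supplies the hypothesis on $g$. The method uses each stage's program to enclose the spectrum, and runs the next stage in a basis orthonormal on that enclosure. This costs $O(L\log K)$ stored vectors and as many vector updates per product.

## 6 LEARNING A SHARED SCHEDULE

Anonymous (2026) leaves open how to pass from finitely many tasks to a reliable schedule. In the framework of Gupta and Roughgarden (2017), uniform convergence over $\mathcal A_K$ needs order $K$ tasks, since that class shatters $K$ one-dimensional tasks. Theorem 1 identifies a much smaller class that is almost as good.

Let tasks come from an arbitrary distribution. A program *solves* a task to tolerance $\epsilon$ if $\|p(A)r_0\|\le\epsilon\|r_0\|$. Let $\mathrm{OPT}$ be the supremum, over $p\in\mathcal A_K$, of the probability that $p$ solves the task to tolerance $\epsilon$ and is stable for its spectrum.

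**Corollary 2 (Polylogarithmic sample size).** *Let $2\le K\le1/\eta$ and $\alpha,\beta,\gamma\in(0,1)$. From*

$$O\!\left(\alpha^{-2}\big(\gamma^{-1}L\log^3K+\log(1/\beta)\big)\right)$$

*independent tasks one can select a single program of depth at most $(1+\gamma)K$ with the following property. With probability at least $1-\beta$ over the sample, it solves a new task to tolerance $\epsilon+\eta$ with probability at least $\mathrm{OPT}-\alpha$.*

The selected program uses no inner products at deployment. It maximizes empirical success over a weight-tied class with $O(\gamma^{-1}L\log^2K)$ parameters. We make no claim about the cost of that maximization.

## 7 DISCUSSION

The exact optimal program responds to order $K$ features of a task. A program that is nearly as short and nearly as accurate at resolution $\eta$ needs only $O(L\log^2K)$ of them, and it can collect them while it runs. Formula (2) gives the rate at which this information trades against depth.

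Three limitations remain. The lower bound covers deterministic Krylov methods, but not randomized or block methods. The low-precision method gives up the factor $1+\gamma$, and we have not analyzed its scalar work. The proof of Theorem 1 also needs the left half-plane to be free of roots, so it does not cover indefinite systems.

## REFERENCES

Anonymous. Which task differences matter? The geometry of optimal shared iteration. Under review at ICLR 2027, 2026.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

C. Ballew and T. Trogdon. The Akhiezer iteration. arXiv:2312.02384, 2023.

A. T. Chronopoulos and C. W. Gear. $s$-step iterative methods for symmetric linear systems. *J. Comput. Appl. Math.*, 25, 1989.

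P. D'Ambra, M. Bernaschi, M. G. Carrozzo, and S. Thomas. Scalable $s$-step preconditioned conjugate gradient with Chebyshev basis and Gauss–Seidel Gram solve. arXiv:2603.09790, 2026.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 40, 1998.

R. Fletcher. A limited memory steepest descent method. *Math. Program.*, 135, 2012.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

G. H. Golub, D. Ruiz, and A. Touhami. A hybrid approach combining Chebyshev filter and conjugate gradient for solving linear systems with multiple right-hand sides. *SIAM J. Matrix Anal. Appl.*, 29, 2007.

G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.*, 3, 1961.

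A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113, 1989.

A. Greenbaum and Z. Strakoš. Predicting the behavior of finite precision Lanczos and conjugate gradient computations. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 46, 2017.

M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49, 1952.

Z. Liu, O. Balabanov, Y. Yang, and M. W. Mahoney. Learning to discover iterative spectral algorithms. arXiv:2602.09530, 2026.

T. A. Manteuffel. Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration. *Numer. Math.*, 31, 1978.

G. Meinardus. Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch. *Numer. Math.*, 5, 1963.

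C. Musco, C. Musco, and A. Sidford. Stability of the Lanczos method for matrix function approximation. In *SODA*, 2018.

N. M. Nachtigal, L. Reichel, and L. N. Trefethen. A hybrid GMRES algorithm for nonsymmetric linear systems. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM J. Numer. Anal.*, 12, 1975.

L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.*, 50, 2011.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

Y. Saad. Iterative solution of indefinite symmetric linear systems by methods using orthogonal polynomials over two disjoint intervals. *SIAM J. Numer. Anal.*, 20, 1983.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

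A. Zhigljavsky, L. Pronzato, and E. Bukina. An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost. *Optim. Lett.*, 7, 2013.

## A PROOFS: REPEATING AND REFITTING

| Result | Proof location |
|---|---|
| Theorem 1 and Corollary 1 | Appendices A.1 to A.5 |
| Theorem 2 | Appendix B |
| Theorem 3 | Appendix C |
| Corollary 2 | Appendix D |

### A.1 Comparison polynomials

For a thick set $S$, let $\omega$ be its equilibrium probability measure and let

$$h(z)=\int\log|z-x|\,d\omega(x)-\log\operatorname{cap}S$$

be its Green function. We use the following standard facts (Ransford, 1995; Saff and Totik, 1997).

- The function $h$ is continuous and nonnegative, zero on $S$, and harmonic off $S$.
- The Bernstein–Walsh inequality gives $|p(z)|\le\|p\|_Se^{nh(z)}$ for $p\in\mathcal P_n$.
- Shrinking $S$ decreases its capacity, increases $h$, and increases the equilibrium measure on the part that remains.
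- An interval has the arcsine law as its equilibrium measure, and its capacity is a quarter of its length.

In particular, $h(z)\le\log(12/\eta)\le2L$ for $|z|\le2$. The first lemma is a quantitative form of the usual discretization of $\omega$ by quantiles.

**Lemma A.1.** *Let $0\le T\le1/\eta$ and $|z_0|\le2$. There is a polynomial $P$ of degree at most $T$ with $\|P\|_S\le1$ and $\log|P(z_0)|\ge Th(z_0)-12L$.*

*Proof.* Let $n=\lfloor T\rfloor$. If $n=0$, take $P=1$. Otherwise cut the convex hull of $S$ into consecutive intervals $I_1,\dots,I_n$ of $\omega$-mass $1/n$. Let $y_i$ be an endpoint of $I_i$ farthest from $z_0$. Then $P_0(z)=(\operatorname{cap}S)^{-n}\prod_i(z-y_i)$ satisfies

$$\log|P_0(z_0)|\ge nh(z_0)\ge Th(z_0)-2L.$$

Fix $x\in S\cap I_k$. For $1<i<k$ we have $|x-y_i|\le|x-y|$ for all $y\in I_{i-1}$. For $k<i<n$ the same holds for all $y\in I_{i+1}$. Every other factor $|x-y_i|$ is at most one. Let $B$ be the union of the at most three intervals $I_i$ with $|i-k|\le1$. Since $h(x)=0$,

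$$\log|P_0(x)|\le n\int_B\log\frac1{|x-y|}\,d\omega(y)\le9L+n\int_0^{\eta^3}\omega([x-t,x+t])\,\frac{dt}t.$$

For $t\le\eta^3$, the interval $[x-t,x+t]$ meets at most two components of $S$. Comparison with their arcsine laws bounds its mass by $2\sqrt{2t/\eta}$. The last term is therefore at most $6n\eta\le6\le L$. Take $P=\eta^{10}P_0$. □

### A.2 An oracle continuation is nearly extremal everywhere

Call a point *clear* of a polynomial if its distance from every root is at least $\eta^4$.

**Lemma A.2.** *Let $\sigma$ be a finite positive measure on $[\eta,1]$ and $F$ a real polynomial. Let $u\in\mathcal A_n$ minimize $e=\|Fu\|_\sigma$, and suppose $e>0$. Then $u$ has $n$ simple roots in $[\eta,1]$. Moreover, $W=\eta Fu/e$ satisfies*

$$|W(z)|\ge\eta^7|Q(z)|$$

*whenever $Q\in F\mathcal P_n$, $\|Q\|_\sigma\le2$, and $z$ is clear of $W$.*

*Proof.* The case $n=0$ is immediate. Since $e>0$, the measure $d\mu=\lambda F^2d\sigma$ has more than $n$ support points. Let $\pi_0,\dots,\pi_n$ be its orthonormal polynomials. The normal equations say that $u\perp\mathcal P_{n-1}$ in $L^2(\mu)$. Thus $u=\pm\|u\|_\mu\pi_n$, which locates the roots. Also $\|u\|_\mu\ge\sqrt\eta\,e$.

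Let $\mathsf J$ be the $n\times n$ Jacobi matrix of $\mu$. It is symmetric, and its eigenvalues are the roots of $u$. The three-term recurrence reads

$$(z-\mathsf J)\,(\pi_0(z),\dots,\pi_{n-1}(z))^\top=(0,\dots,0,a_n\pi_n(z))^\top,\qquad0<a_n\le1.$$

At a clear point this gives $(\sum_{i\le n}|\pi_i(z)|^2)^{1/2}\le2\eta^{-4}|\pi_n(z)|$. Write $Q=Fr$, so that $\|r\|_\mu\le2$. By Cauchy–Schwarz,

$$|Q(z)|\le4\eta^{-4}|F(z)\pi_n(z)|\le4\eta^{-11/2}|W(z)|\le\eta^{-7}|W(z)|.\qquad\square$$

### A.3 Changing only the roots in a disc

If $W$ has only positive roots $\xi$, then

$$\log|W(iy)|=\log|W(0)|+\tfrac12\sum_\xi\log(1+y^2/\xi^2).\tag{A.1}$$

This is increasing and concave in $y^2$. Also $|W(z)|\ge|W(i|z|)|$ whenever $\operatorname{Re}z\le0$.

**Lemma A.3 (Transfer).** *There is an absolute constant $C_0\ge700$ with the following property. Let $W$ have degree at most $1/\eta$ and all its roots in $[\eta,1]$. Let $0<s\le1$, $T\ge0$, and $0<\delta\le1$, and let $P$ be a polynomial. Suppose that*

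*(i) $|W(0)|\le\eta^{-2}$ and $H:=\log|W(is)|\ge C_0L/\delta$;*

*(ii) $\log|W(z)|\ge Th(z)-42L$ at all points $|z|\le s$ that are clear of $W$;*

*(iii) $\log|P(z)|\le(1-\delta)Th(z)+L$ for $|z|\le s$.*

*Then for every $|z_0|\le0.8s$ there is a polynomial $Q$ with $\deg Q\le\deg W$ that vanishes, with multiplicity, at all roots of $W$ in $(s,1]$. It satisfies $|Q(z_0)|\ge\eta^2|P(z_0)|$ and*

$$|Q(x)|\le|P(x)|\,\mathbf 1_{\{x\le0.99s\}}+\eta^2|W(x)|\qquad(0\le x\le1).\tag{A.2}$$

*If $z_0=0$ and $P,W$ are real, then $Q$ can be chosen real with $Q(0)=P(0)$.*

*Proof.* **Damping.** Let $B=\{z:0.9\le|z|\le1,\ \operatorname{Re}z\ge0\}$. We need one fixed polynomial $\phi$ with

$$\operatorname{Re}\phi\ge-0.03\ \text{ on }|z|\le0.8,\qquad\operatorname{Re}\phi\le0\ \text{ on }[0,1],\qquad\operatorname{Re}\phi\le-1\ \text{ on }B.$$

Mergelyan's theorem states that, on a compact set with connected complement, every continuous function holomorphic in the interior is a uniform limit of polynomials (Rudin, 1987, Theorem 20.5). Apply it on $\{|z|\le0.8\}\cup[0,1]\cup B$, with error $0.01$. The target is $-0.02$ on the disc, $-2$ on $B$, and affine on $[0.8,0.9]$.

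When $z_0=0$, use $\phi(z)=2z^2-4z$ instead. It is real, vanishes at zero, and is nonpositive on $[0,1]$. On $B$, with $x=\operatorname{Re}z$, its real part is $4x^2-4x-2|z|^2\le-1$.

Let $C_\phi\ge6$ bound the modulus of both choices on the unit disc. Put $C_0=100(1+C_\phi)$ and

$$\Phi(z)=P(z)\exp\big(50L\,\phi(z/s)\big).$$

Then $|\Phi|\le|P|$ on $[0,s]$ and $|\Phi(z_0)|\ge\eta^2|P(z_0)|$. For the second choice, $\Phi(0)=P(0)$.

**The contour.** By (i) and (A.1), $1\le H-2L\le s^2/(2\eta^3)$, so $s\ge\eta^{3/2}$. There are at most $1/\eta$ roots. Hence $[0.9s,0.99s]$ contains a root-free interval $(t_0-2\eta^4,t_0+2\eta^4)$. The two circles $|\zeta|=t$ with $t=t_0\pm\eta^4$ are clear of $W$ and enclose the same roots. We claim that on both circles

$$|\Phi/W|\le\eta^7.\tag{A.3}$$

On the right half, (ii), (iii), and $h\ge0$ give $\log|\Phi/W|\le L+42L-50L=-7L$.

On the left half, first note that (ii) gives $\log|W(0)|\ge-42L$. Concavity in (A.1) then gives

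$$\log|W(\zeta)|\ge\log|W(0.9is)|\ge0.81H-8L\ge H/2.$$

Combining this bound and (ii) with weights $\delta$ and $1-\delta$ yields

$$\log|W(\zeta)|\ge(1-\delta)Th(\zeta)-42L+C_0L/2.$$

Hence $\log|\Phi/W|\le(43+50C_\phi-C_0/2)L=-7L$, which proves (A.3).

**Interpolation.** Write $W=W_-W_+$, where $W_-$ is monic and has exactly the roots inside the circles. Let $r$, of degree at most $\deg W_-$, be the Hermite interpolant of $\Phi/W_+$ at the zeros of $(z-z_0)W_-(z)$. Put $Q=W_+r$. This polynomial has the required degree and roots, and $Q(z_0)=\Phi(z_0)$. It is real when the data are real.

Given $x\in[0,1]$, choose the radius $t$ with $|t-x|\ge\eta^4$. Hermite's integral formula gives

$$Q(x)=\Phi(x)\mathbf 1_{\{x<t\}}-\frac{W(x)(x-z_0)}{2\pi i}\oint_{|\zeta|=t}\frac{\Phi(\zeta)\,d\zeta}{W(\zeta)(\zeta-z_0)(\zeta-x)}.$$

Here $|x-z_0|\le2$, $|\zeta-z_0|\ge0.1s$, and $t\le0.99s$. By (A.3), the second term has modulus at most $20\eta^3|W(x)|\le\eta^2|W(x)|$. This proves (A.2). □

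### A.4 Proof of Theorem 1(b)

Fix a thick set $S\supseteq\Lambda$ with $\|p\|_S\le1/\eta$, and let $h$ be its Green function. The procedure does not need to know $S$. Put

$$C_1=2C_0,\qquad\delta=C_1L/m,\qquad T_j=N_j(1-\delta)^j.$$

At every stage with $e_j>\eta^2$, let $W_j=\eta F_ju_j/e_j$. By Lemma A.2 and the construction, $W_j$ has $N_j$ roots, all in $[\eta,1]$. Visibility gives $|W_j|\le1$ on $\Lambda$. Since $\log W_j(0)<L<m/4$, there is a unique $s_j>0$ with

$$\log|W_j(is_j)|=m/4.$$

We prove two statements by induction over these stages.

**(I)** $\log|W_j(z)|\ge T_jh(z)-21L$ at every point clear of $W_j$ with $|z|\le\min\{s_j,2\}$. If $F_j=1$, this holds at every clear point with $|z|\le2$.

**(II)** $F_j$ has no root in $[0,s_j]$.

*Stages with $F_j=1$.* Here $n_j=N_j\ge T_j$. Apply Lemma A.2 to the polynomial of Lemma A.1 to obtain (I). Statement (II) is empty. This covers $j=0$.

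*The roots in the disc are discarded.* Assume (I) and (II) at a stage $j<J$, and suppose $F_{j+1}\ne1$. By (I), $\log W_j(0)\ge-21L$. Each root in $[0,s_j]$ contributes at least $\frac12\log2>\frac13$ to (A.1) at $y=s_j$. So there are at most $3(m/4+21L)\le m$ such roots.

By (II), they are the smallest roots of $u_j$ and lie below every root of $F_j$. Step 2 discards all of them. Therefore

$$F_{j+1}\text{ divides }W_j^2\text{ and has all its roots in }(s_j,1].\tag{A.4}$$

In particular $s_j<1$. Conditions (i) and (ii) of Lemma A.3 now hold for

$$W=W_j^2,\qquad s=s_j,\qquad T=2T_j,\qquad H=m/2=C_0L/\delta,$$

and $(1-\delta)T=T_{j+1}$. By (A.4), both $W_j^2$ and every polynomial $Q$ supplied by that lemma belong to $F_{j+1}\mathcal P_{n_{j+1}}$.

*The disc shrinks.* Suppose $e_{j+1}>\eta^2$. Apply Lemma A.2 at stage $j+1$ to $Q=W_j^2$. Points of the imaginary axis are clear, so concavity in (A.1) gives

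$$\log|W_{j+1}(0.8is_j)|\ge2\big(0.64\cdot m/4-0.36\cdot21L\big)-7L\ge m/4.$$

Hence $s_{j+1}\le0.8s_j$. Together with (A.4), this proves (II) at stage $j+1$.

*The loss is restored.* Let $z_0$ be clear of $W_{j+1}$, with $|z_0|\le s_{j+1}$. Take $P$ from Lemma A.1 for $T_{j+1}$ and $z_0$. Bernstein–Walsh gives condition (iii). Lemma A.3 supplies $Q$ with $|Q|\le1+\eta^2$ on $\Lambda$ and

$$\log|Q(z_0)|\ge T_{j+1}h(z_0)-14L.$$

Lemma A.2 loses a further $7L$. This proves (I) at stage $j+1$ and completes the induction.

*The output.* If the procedure stops with $e_j\le\eta^2$, visibility gives $|F_ju_j|\le\eta$ on $\Lambda$, and $v=u_j$ satisfies (8). Otherwise it stops at $j=J$. If $F_J=1$, take $v=p$.

If $F_J\ne1$, apply Lemma A.3 to $W_{J-1}^2$ as above, with $P=p$ and $z_0=0$. Condition (iii) holds because $\log|p|\le Kh+L$ and $K\le T_J$. We obtain a real polynomial $Q=F_Jv$ with $v\in\mathcal A_{n_J}$ and $|Q|\le|p|+\eta^2$ on $\Lambda$.

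In every case, minimality of $u_j$ gives $\|q\|_\nu\le\|F_jv\|_\nu\le\|p\|_\nu+\eta$. □

### A.5 Cost, parameters, and arbitrary right-hand sides

*Proof of Theorem 1(a).* Stage $j$ needs the moments of $F_j^2\,d\nu$ through degree $2n_j$. These are $2n_j+1\le4m+1$ inner products among the vectors $A^iF_j(A)r_0$, $i\le n_j$, and they can be computed in one round.

These vectors span $Q(A)r_0$ for all real multiples $Q$ of $F_j$ of degree at most $N_j$. To pass from $F_j$ through $F_{j+1}$ to $\lambda^{n_{j+1}}F_{j+1}$, multiply by one linear factor at a time. The members of this chain through degree $N_j$ are already available, and each later member costs one product. The total is at most $N$. The iterate is a linear combination of the same vectors. □

*Proof of Theorem 1(c).* Take $m=\lceil4C_1L\log_2(2K)/\gamma\rceil$. If $(1+\gamma)K\le2m$, take $J=0$ and $N_0=K$. Otherwise choose $J$ with $m<(1+\gamma)K2^{-J}\le2m$, and put $N_0=\lfloor(1+\gamma)K2^{-J}\rfloor$. Then $J\le\log_2K$, and the right side of (7) is at least

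$$(1+\gamma)K\Big(1-\frac{1+C_1LJ}m\Big)\ge(1+\gamma)(1-\gamma/4)K\ge K.\qquad\square$$

*Proof of Corollary 1.* Normalize $\|g\|=1$ and put $\tilde g=g+\eta^3b$, with $b$ a standard Gaussian vector. By Markov's inequality, $\|\tilde g-g\|\le2\eta^2$ except with probability $\eta/4$.

Each coordinate of $\tilde g$ in an orthonormal eigenbasis has modulus below $2\eta^6$ with probability at most $2\eta^3$. So, with probability at least $1-\eta$, the perturbation is at most $2\eta^2$ and the law of $\tilde g$ gives every eigenvalue mass at least $\eta^{12}$.

Apply Theorem 1 to $Aw=\tilde g$ at resolution $\eta^6$. The minimizer in (4) at resolution $\eta$ remains stable. Since $G_K\le1$,

$$\|Aw-g\|\le(G_K+\eta^6)(1+2\eta^2)+2\eta^2\le G_K+\eta.\qquad\square$$

## B PROOFS: THE LOWER BOUND

Throughout this appendix $N$ is large, the hypotheses of Theorem 2 hold, and $a=N^{-2}$. Let $Y_n\in\mathcal A_n$ be the Chebyshev program of $[a,1]$. Its norm there is

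$$\epsilon_n=1/\cosh(n\alpha),\qquad\alpha=\log\frac{N+1}{N-1}.$$

Since $N\alpha\to2$, we have $\epsilon_N-\epsilon_{N+1}\ge1/(10N)$.

### B.1 A sparse law with the same observations

We use the following fact here and in Appendix C. A compact set in a finite-dimensional real space contains a basis of its span in which every member has coefficients in $[-1,1]$. Indeed, choose a basis of maximal volume and apply Cramer's rule. Such a basis is called a *barycentric spanner* (Awerbuch and Kleinberg, 2008).

**Lemma B.1.** *For every deterministic method with budget $(N,M)$, there is a law on $[a,1]$ with at most $M+2$ atoms on which the output has norm at least $\epsilon_N$. There is also such a law with at most $2M+4$ atoms, each of mass at least $N^{-5}$.*

*Proof.* We start from the classical extremal law (Meinardus, 1963). Let $x_0<\dots<x_N$ be the extremal points of $Y_N$. Let $\nu_0$ give them masses $b_i$ proportional to $\theta_i/x_i$, where $\theta_0=\theta_N=\frac12$ and otherwise $\theta_i=1$. Then $b_i\ge N^{-3}/2$.

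Discrete Chebyshev orthogonality gives $\sum_i(-1)^i\theta_if(x_i)=0$ when $\deg f<N$. Thus $Y_N$ is the oracle of $\nu_0$, and every $q\in\mathcal A_N$ has $\|q\|_{\nu_0}\ge\epsilon_N$.

Run the method on $\nu_0$. Let $f_1,\dots,f_M$ be its queries and $q$ its output, and put

$$v_i=(1,\,q(x_i)^2,\,f_1(x_i),\dots,f_M(x_i))\in\mathbb R^{M+2}.$$

Any nonnegative weights with the same sum $\sum_ib_iv_i$ define a probability law with the same answers, the same output, and the same output norm. Carathéodory's theorem for cones gives such weights on at most $M+2$ points.

For the second claim, set aside a barycentric spanner of $\{v_i\}$ with its original weights. Apply Carathéodory's theorem to the rest of the sum. Remove each resulting term of weight below $N^{-5}$ by expanding it in the spanner. This changes each spanner weight by at most $(M+2)N^{-5}\le N^{-4}$, so all remaining weights are at least $N^{-5}$. □

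### B.2 Few atoms enlarge the Green function

Let $\Lambda\subset[a,1]$ have at most $3M$ points, and let $h$ be the Green function of $S=\Lambda_\eta$. The function $U(\zeta)=h(\zeta^2)$ is continuous, harmonic in the upper half-plane, and of logarithmic growth. It is therefore the Poisson integral of its boundary values:

$$U(\zeta)=\frac{\operatorname{Im}\zeta}\pi\int_{\mathbb R}\frac{U(t)\,dt}{|t-\zeta|^2}.$$

For $y>0$ define the nonincreasing function $\Psi(y)=\frac2\pi\int_y^\infty U(t)t^{-2}\,dt$. Restricting the Poisson integral to $|t|\ge y$, and using $U(\bar\zeta)=U(\zeta)$, gives

$$U(\zeta)\ge|\operatorname{Im}\zeta|\,\Psi(y)\,(1+|\zeta|/y)^{-2}.\tag{B.1}$$

Let $h_0\le h$ be the Green function of $[0,1]$. For real $|t|\ge1$ we have $h_0(t^2)=2\operatorname{arccosh}|t|$, and $\int_1^\infty t^{-2}\operatorname{arccosh}t\,dt=\pi/2$. Together with the Poisson formula for $h_0$, this gives

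$$\Psi(1)\ge2,\qquad h_0(\zeta^2)\le2|\operatorname{Im}\zeta|\,(1-|\zeta|)^{-2}\quad(|\zeta|<1).\tag{B.2}$$

**Lemma B.2.** *For an absolute constant $0<c\le1/10$, we have $\Psi(N^{-1/4})\ge2e^{2\Gamma}$, where $\Gamma=cL\log^2N/M$.*

*Proof.* Put $c_1=10^{-4}$ and $\ell=c_1L\log N/M$, so that $N^{-1/10}\le\ell\le c_1$. Let $y_k=(1+\ell)^{-k}$ and

$$k_0=\lfloor\log N/(4\ell)\rfloor\ge M/(8c_1L).$$

The cells $[y_{k+1},y_k]$ with $0\le k<k_0$ lie in $[N^{-1/4},1]$.

The positive square roots of the points of $S$ are covered by the intervals of radius $\sqrt\eta$ around the points $t_i=\sqrt{\lambda_i}$, $\lambda_i\in\Lambda$. Each such interval meets at most two cells. Hence at least half the cells meet at most $12M/k_0\le96c_1L$ of them.

Fix one of these cells, $I=[y_{k+1},y_k]$. Let $D$ be the disc with diameter $I$, center $t_*$, and radius $\varrho\ge\ell y_k/4\ge N^{-1/2}$. Define

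$$V=\frac{\varrho\Psi(y_k)}4,\qquad\chi(\zeta)=\frac12\Big(1-\operatorname{Re}\frac{(\zeta-t_*)^2}{\varrho^2}\Big),\qquad\psi_i(\zeta)=\frac{\log(3\varrho/|\zeta-t_i|)}{\log(3\varrho/\sqrt\eta)},$$

where $i$ ranges over the intervals that meet $I$. On the closed disc, $0\le\chi\le1$ and $\psi_i\ge0$. We claim that

$$U\ge V\Big(\chi-\sum_i\psi_i\Big)\quad\text{on }D.\tag{B.3}$$

On $\partial D$ we have $\chi=(\operatorname{Im}\zeta/\varrho)^2$ and $|\zeta|\le y_k$, so (B.1) gives $U\ge V\chi$. Within distance $\sqrt\eta$ of some $t_i$, the right side of (B.3) is nonpositive. Elsewhere in $D$ both sides are harmonic. The maximum principle proves the claim.

The mean of $\chi$ over $I$ is $1/3$. The numerator of $\psi_i$ has mean at most $1+\log3\le3$, and its denominator is at least $L/4$. So the mean of $U$ over $I$ is at least $V(1/3-1152c_1)\ge V/6$. It follows that

$$\Psi(y_{k+1})-\Psi(y_k)\ge\frac2\pi\cdot\frac{2\varrho}{y_k^2}\cdot\frac V6\ge\frac{\ell^2}{400}\,\Psi(y_k).$$

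Thus $\Psi(N^{-1/4})\ge2(1+\ell^2/400)^{k_0/2}$. Finally, $\ell^2k_0\ge\ell\log N/8$. □

### B.3 Proof of Theorem 2

Take the second law of Lemma B.1. Its atoms have mass at least $\eta^2$, so it is visible, and $\|q\|_\nu\ge\epsilon_N$. Let $S$, $h$, and $\Gamma$ be as in Appendix B.2 for its support. Put $K=\lceil Ne^{-\Gamma}\rceil$. The range of $M$ gives

$$N^{-1/10}\le\Gamma\le\tfrac1{10}\log N,\qquad N^{9/10}\le K\le N,\qquad L\le N^{1/10}.$$

It remains to show that $G_K(\Lambda,\eta)<\epsilon_N-\eta$.

Let $W$ be the polynomial of Lemma A.2 for $F=1$, $n=K$, and the uniform probability law on $S$. By (6), $\|W\|_S\le1$. Lemmas A.1 and A.2 give $\log|W|\ge Kh-19L$ at clear points of the unit disc. If $W(0)>\eta^{-2}$, then $G_K\le\eta^2$ and we are done.

Otherwise put $\delta=N^{-1/9}$ and define $s$ by $\log|W(is)|=C_0L/\delta$. This value is at most $N^{1/4}$. By (B.1) with $y=1$, we have $h(i/N)\ge N^{-1/2}/3$. Thus $\log|W(i/N)|\ge N^{2/5}/3-19L>N^{1/4}$, and so $s<1/N$.

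We apply Lemma A.3 with $T=K$, $z_0=0$, and $P=Y_{N+1}$. Only condition (iii) remains to be checked. For $|\zeta|\le N^{-1/2}$, Lemma B.2 and (B.1) give

$$(1-\delta)Kh(\zeta^2)\ge2|\operatorname{Im}\zeta|\,N\,(1-\delta)e^{\Gamma}(1+N^{-1/4})^{-2}.$$

Since $|Y_{N+1}|\le1$ on $[0,1]$, Bernstein–Walsh and (B.2) give

$$\log|Y_{N+1}(\zeta^2)|\le2|\operatorname{Im}\zeta|\,(N+1)(1-N^{-1/2})^{-2}.$$

The first right side dominates the second for large $N$, because $\Gamma\ge N^{-1/10}$. This proves (iii).

We obtain $Q\in\mathcal A_K$ with $|Q|\le|Y_{N+1}|+\eta^2$ on $S\subset[a-\eta,1]$. On $[0,a]$, the program $Y_{N+1}$ is positive, decreasing, and convex. Hence $\|Y_{N+1}\|_S\le\epsilon_{N+1}+\eta/a$, and

$$G_K(\Lambda,\eta)\le\epsilon_{N+1}+\eta N^2+\eta^2<\epsilon_N-\eta.\qquad\square$$

## C PROOFS: FINITE PRECISION

### C.1 Evaluation on a known enclosure

Let $E$ be thick and $\deg p\le1/\eta$. Markov's polynomial inequality gives $\|p'\|_E\le2\eta^{-3}\|p\|_E$. Iterating it in Taylor's formula gives

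$$|p(x+\zeta)-p(x)|\le\big(e^{2\eta^{-3}|\zeta|}-1\big)\|p\|_E\qquad(x\in E,\ \zeta\in\mathbb C).\tag{C.1}$$

The next lemma extends the familiar stability of the Chebyshev recurrence to thick sets.

**Lemma C.1.** *Let $E\supseteq\operatorname{spec}A$ be a known thick set, $\|r_0\|=1$, $n\le1/\eta$, and $\varepsilon\le\eta^{20}$. For any finite list of real $Q\in\mathcal P_n$, all vectors $Q(A)r_0$ can be computed with error $O(\varepsilon\eta^{-9})\|Q\|_E$. This takes $n$ products in total and no inner products.*

*Proof.* Let $\pi_k$ be orthonormal for the uniform probability law $\mu$ on $E$. By (6), $\|\pi_k\|_E\le\eta^{-2}$. The recurrence coefficients $a_k,b_k$ lie in $[0,1]$. Starting from $v_{-1}=0$ and $v_0=r_0$, the computed vectors satisfy

$$a_{k+1}v_{k+1}=(A-b_k)v_k-a_kv_{k-1}+f_k,\qquad\|f_k\|=O(\varepsilon)\max_{i\le k}\|v_i\|.$$

Consider the associated polynomials

$$\pi_{k,i}(x)=\int\frac{\pi_k(x)-\pi_k(y)}{x-y}\,\pi_i(y)\,d\mu(y).$$

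They vanish for $k\le i$, and they satisfy the same recurrence with a unit forcing term at $k=i$. Hence

$$v_k-\pi_k(A)r_0=\sum_{i<k}\pi_{k,i}(A)f_i.$$

For $x,y\in E$ the divided difference is at most $7\eta^{-5}$ in modulus: use (C.1) if $|x-y|\le\eta^3$, and the triangle inequality otherwise. So $\|\pi_{k,i}(A)\|\le7\eta^{-5}$. By induction, $\|v_k\|\le2\eta^{-2}$ and the error in $v_k$ is $O(\varepsilon\eta^{-8})$. Finally, write $Q=\sum_kc_k\pi_k$, where $|c_k|\le\|Q\|_E$, and accumulate $\sum_kc_kv_k$. □

### C.2 Proof of Theorem 3

Write $\eta_0$ for the resolution in the statement, and work at resolution $\eta=\eta_0^3$. Put $\Lambda=\operatorname{spec}A$ and $S=\Lambda_{\eta_0}$. Let $p$ attain $G_K(\Lambda,\eta_0)$, so that $\|p\|_S\le1$. Take $N_0=1$, $2K\le N=2^J<4K$, and $m=\lceil2C_1LJ\rceil$. Then $T_J\ge K$.

**Smoothed laws and enclosures.** Put $t_j=2^{-j}\eta_0\ge\eta$. For $j<J$, let $\nu_j$ be the convolution of $\nu$ with the uniform law on $[-t_j,t_j]$, and let $\nu_J=\nu$. Their supports satisfy

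$$S=X_0\supseteq X_1\supseteq\dots\supseteq X_J=\Lambda.$$

By (6), each $\nu_j$ is visible through depth $N$.

Stage $j$ will use a known thick set $E_j\supseteq X_j$. Start with $E_0=[\eta_0,1]$. After stage $j<J$, let $E_{j+1}$ be the union of those components of $\{x\in[\eta,1]:|W_j(x)|\le1\}$ that have length at least $2t_j$. If $|W_j|\le1$ on $X_j$, then $E_{j+1}\supseteq X_j$. At each stage the smaller set

$$E_j'=\{x:[x-t_j,x+t_j]\subset E_j\}$$

is then thick and contains $\Lambda$.

**Observations.** Let $\mathcal Q_j$ contain the real $Q\in F_j\mathcal P_{n_j}$ with $\|Q\|_{E_j}\le1$. Their squares span a space of dimension at most $4m+1$. Choose a barycentric spanner $\{Q_i^2\}$ of these squares.

For $j<J$, the average of $Q_i^2$ over $[x-t_j,x+t_j]$ is a polynomial in $x$ that is nonnegative on $\mathbb R$. It therefore equals $R_i^2+\tilde R_i^2$ for real polynomials of degree at most $N_j$. Both are bounded by one on $E_j'$. For $j=J$, take $R_i=Q_i$ and $\tilde R_i=0$. In either case,

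$$\|Q_i\|_{\nu_j}^2=\|R_i(A)r_0\|^2+\|\tilde R_i(A)r_0\|^2.$$

By Lemma C.1 on $E_j'$, one pass of $N_j$ products and one round of at most $8m+2$ inner products measure all these numbers within $\varepsilon'=O(\varepsilon\eta^{-9})$.

Choose any probability law $\tilde\nu_j$ on $E_j$ that reproduces the measurements within $\varepsilon'$. One exists, because $\nu_j$ qualifies. The spanner property gives

$$\big|\|Q\|^2_{\tilde\nu_j}-\|Q\|^2_{\nu_j}\big|\le2(4m+1)\varepsilon'\qquad(Q\in\mathcal Q_j).$$

Put $\rho=\eta^{100}$ and $\sigma_j=\tilde\nu_j+\rho\,dx|_{E_j}$. If $\varepsilon\le\eta^C$, then by (6) the added term dominates the measurement error. Treating real and imaginary parts separately, we obtain

$$\|Q\|_{\nu_j}^2\le\|Q\|_{\sigma_j}^2\le\|Q\|_{\nu_j}^2+4\rho\|Q\|_{E_j}^2\qquad(Q\in F_j\mathcal P_{n_j}).\tag{C.2}$$

Run Procedure 1 on the scalar side, with the known measure $\sigma_j$ in place of $\nu$ at stage $j$.

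**The induction survives.** The induction of Appendix A.4 uses the measure in two ways. First, it needs $|W_j|\le1$ on the support used at the next stage. The left inequality in (C.2) and visibility give this bound on $X_j\supseteq X_{j+1}$. This also validates $E_{j+1}$.

Second, it needs $\|Q\|_{\sigma_j}\le2$ for every polynomial $Q$ to which Lemma A.2 is applied at stage $j$. These polynomials are bounded by $1+\eta^2$ on $X_j$, exactly as before. By (C.2), it suffices to prove

$$\|Q\|_{E_j}\le\eta^{-45}.\tag{C.3}$$

At stage zero, $Q$ has degree at most one and $|Q|\le e^h\le\eta^{-2}$ on $E_0$. At stage $j+1$ there are three kinds of comparison polynomial:

- $W_j^2$, which is bounded by one on $E_{j+1}$;
- when $F_{j+1}=1$, a polynomial $P$ with $|P|\le e^{2T_jh}$;
- when $F_{j+1}\ne1$, the output of Lemma A.3 for such a $P$.

Let $x\in E_{j+1}$, and suppose that $F_j=1$ or $x\le0.99s_j$. Then (I) applies at the clear point $z=x+i\eta^4$, and $|W_j(z)|\le2$ by (C.1). Since $\omega$ is supported on the real line, $h(x)\le h(z)$. Hence $T_jh(x)\le22L$ and $|P(x)|\le\eta^{-44}$. This proves (C.3) for the second kind, and (A.2) proves it for the third.

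**The output.** If the procedure stops with $e_j\le\eta^2$, then $\|q\|_\Lambda\le\eta$. Otherwise the final comparison polynomial is of the second or third kind with $P=p$, so it also satisfies (C.3). By (C.2),

$$\|q\|_\nu\le e_J\le G_K(\Lambda,\eta_0)+\eta^2+2\eta^5.$$

In both cases the last stage has $e_j\le2$. Since $\sigma_j\ge\rho\,dx|_{E_j}$, inequality (6) gives $\|q\|_{E_j}\le\eta^{-53}$. Thus the polynomial $f(\lambda)=(1-q(\lambda))/\lambda$ is bounded by $\eta^{-55}$ on $E_j$.

One more application of Lemma C.1 computes $w=f(A)g$ with error at most $\eta$. The residual is then at most $G_K(\Lambda,\eta_0)+\eta_0$. The total cost is at most $3N<12K$ products and $(8m+2)(J+1)$ inner products, in $J+1$ rounds. □

## D PROOF: LEARNING A SHARED SCHEDULE

Choose $m$, $J$, and $N$ by Theorem 1(c) at resolution $\eta^2$. Let $\mathcal H$ contain the programs of degree at most $N$ of the form

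$$q=v\prod_{j<J}\Theta_j^{\,2^{J-j}},\qquad v,\Theta_j\in\mathcal A_{2m}.$$

Every program $F_jv$ in (8) has this form. After an early stop, shift the indices and set the unused factors to one.

**Approximation.** Fix $p\in\mathcal A_K$. Let $S$ be the union of the components of $\{x\in[\eta,1]:|p(x)|\le1/\eta\}$ that have length at least $\eta$. It contains the spectrum of every task for which $p$ is stable, so we may assume that it is nonempty. By (6), the uniform law on $S$ is visible through depth $N\le2/\eta$ at resolution $\eta^2$.

Theorem 1 gives $q\in\mathcal H$ with $|q|\le|p|+\eta^2$ on $S$. Hence the supremum over $\mathcal H$ of the success probability at tolerance $\epsilon+\eta$ is at least $\mathrm{OPT}$.

**Generalization.** The class $\mathcal H$ has at most $D=2m(J+1)$ real parameters. For a fixed task, success is one polynomial inequality of degree at most $4N$ in these parameters. A class defined by one inequality of degree $\Delta$ in $D$ parameters has VC dimension at most $2D\log_2(8e\Delta)$ (Goldberg and Jerrum, 1995). Here this bound is $d=O(\gamma^{-1}L\log^3K)$.

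For a class of VC dimension at most $d$, a sample of size $O(\alpha^{-2}(d+\log(1/\beta)))$ estimates all probabilities within $\alpha/2$, with probability at least $1-\beta$ (Anthony and Bartlett, 1999, Chapter 4). Any member of $\mathcal H$ with maximal empirical success therefore has the property claimed in Corollary 2. □
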